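# A short proof of the Singh–Nowak–Zhu decision set lemma, in corrected form

Claude

*Autonomous unpublished manuscript*

*Simplicity is prerequisite for reliability* – Edsger W. Dijkstra

This note gives a short proof of Lemma 1 in the errata [2] to [1]. The lemma says that, away from the boundaries, empirical connectedness identifies the decision sets. Read literally it is false (item 5), so we prove it under four conventions on which the argument in [2] tacitly relies:

- **(a)** Width is measured by Euclidean distance.
- **(b)** Each connected piece of a decision set counts as a separate decision set.
- **(c)** Connectedness extends by association only through non-boundary points of the support.
- **(d)** There are at least as many unlabeled points as labeled points.

Theorem 1 keeps the estimator, thresholds and margin constant of [2], and has a better probability bound. Its proof occupies items 1–3. It needs no shortest paths, no covering property of either sample, and no case distinction between gaps and overlaps. Theorem 2 uses a different, fully data-driven rule to reach the same conclusion under (b) alone. Later accounts [3, 4] restate the results of [1], and we know of no simpler proof of the lemma than that in [2].

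**1) Model and margin** – Write points of $\mathcal X=[0,1]^d$ as $x=(u,v)$, with $u\in I=[0,1]^{d-1}$. The $m$ unlabeled and $n$ labeled points are drawn independently from a mixture $p=\sum_{k=1}^K a_kp_k\le p_{\max}$, where $p_k$ has support
$$C_k=\{(u,v): g_k^{(1)}(u)\le v\le g_k^{(2)}(u)\}.$$
The functions $g_k^{(i)}:I\to[0,1]$ are $L$-Lipschitz. On $C_k$ we have $a_kp_k\ge p_{\min}>0$ and $|p_k(x)-p_k(y)|\le H\|x-y\|^\beta$, where $\beta=\min(1,\alpha)$ and $\alpha$ is the Hölder exponent.

The margin $|\gamma|$ of [2] is the least vertical distance between two of the $2K$ boundary graphs. Let $w$ be the least Euclidean distance between two of them, so that $|\gamma|/\sqrt{1+L^2}\le w\le|\gamma|$.

When $|\gamma|>0$ the graphs are disjoint, so we may list the boundary functions as $f_1<\dots<f_{2K}$. They cut the strip $I\times\mathbb R$ into *layers*
$$S_j=\{(u,v):f_j(u)<v<f_{j+1}(u)\},\qquad 0\le j\le 2K,$$
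where $f_0=-\infty$, $f_{2K+1}=\infty$, and $p=0$ outside $\mathcal X$. The decision sets of [1] group the points of $\operatorname{supp}(p)$ according to which $C_k$ contain them. Up to boundaries, their connected pieces are the layers on which $p>0$.

The same components are present throughout a layer, and crossing a graph adds or removes exactly one. Hence, for all layers, including those on which $p=0$,
$$|p(x)-p(y)|\le H\|x-y\|^\beta\quad\text{if $x,y$ lie in the same layer,}\tag{1}$$
$$|p(x)-p(y)|\ge p_{\min}-H\|x-y\|^\beta\quad\text{if $x,y$ lie in consecutive layers.}\tag{2}$$

Fix $\kappa_0>0$ and set
$$h_m=\kappa_0\big((\log m)^2/m\big)^{1/d},\qquad r=2\sqrt d\,h_m,\qquad \epsilon_m=(\log m)^{-1/5}.$$
The boundary set $\mathcal B$ consists of the points at distance at most $r$ from some graph. It is contained in the boundary set of [2].

**2) Density estimation** – We use the grid estimator of [1]. Let $G$ be a bounded kernel on $[-1,1]^d$ with integral one. It may take negative values. For $h$ with $1/(2h)$ an integer, partition the strip into cubical cells of side $2h$ aligned with $\mathcal X$. If $x$ lies in the cell $Q$ with center $q$, put
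$$\hat p_h(x)=\frac1{mh^d}\sum_{Z\in\mathcal U\cap Q}G\Big(\frac{Z-q}h\Big),$$
where $\mathcal U$ is the unlabeled sample. We write $\hat p$ for this estimator when $h$ is $h_m$, rounded down so that $1/(2h)$ is an integer.

**3) Decision set estimation** – Let $g_n=(\log n)^{-2}$ and $\delta_n=(\log\log n)^{-1}$, and fix $c>0$. As in [2], a *link* from $x$ to $y$, where $\|x-y\|\le2\sqrt d\,g_n$, is a sequence $x=z_1,\dots,z_l=y$ whose intermediate terms, if any, belong to $\mathcal U$, and which satisfies
$$\|z_i-z_{i+1}\|\le r,\qquad |\hat p(z_i)-\hat p(z_j)|\le\delta_n,\qquad \|x-z_i\|\le c\,g_n\log n$$
for all $i,j$. Following (c), we write $x\leftrightarrow y$ if a finite chain of links leads from $x$ to $y$ and the endpoints of all these links lie in $\operatorname{supp}(p)\setminus\mathcal B$. The intermediate terms of a link may lie in $\mathcal B$.

Below, $m_0$ and $n_0$ depend only on the fixed parameters of the class and on $\kappa_0,G,c$.

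**Theorem 1.** *Let $w>6\sqrt d\,h_m$ and $m\ge n\ge n_0$. With probability greater than $1-1/m$, for all $x,y\in\operatorname{supp}(p)\setminus\mathcal B$, labeled or not,*
$$x\text{ and }y\text{ lie in the same layer}\quad\text{if and only if}\quad x\leftrightarrow y.$$

*Proof.* By Proposition 1 below, with the stated probability $|\hat p-p|\le\epsilon_m$ outside $\mathcal B$. Since $\epsilon_m\le\epsilon_n=o(\delta_n)$, we may choose $n_0$ so that
$$2\epsilon_m<\delta_n<p_{\min}-H(c\,g_n\log n)^\beta-2\epsilon_m.\tag{3}$$

1. *$x\leftrightarrow y$ ⇒ same layer:* It suffices to treat a single link. Suppose that $x\in S_j$ and that $y$ lies in a higher layer; a lower layer is symmetric. Let $A$ be the part of the strip on or below the graph of $f_{j+1}$. Then $x\in A$, while $\operatorname{dist}(y,A)>r$ because $y\notin\mathcal B$. The first term $z$ of the link that is farther than $r$ from $A$ satisfies
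$$r<\operatorname{dist}(z,A)\le2r.$$
Distinct graphs are more than $3r$ apart, so $z\in S_{j+1}\setminus\mathcal B$. Now (2) and (3) give $|\hat p(x)-\hat p(z)|>\delta_n$, which a link does not allow.

2. *Same layer ⇒ $x\leftrightarrow y$:* Let $x,y\in W=S_j\setminus\mathcal B$. By (1) and (3), there is an $\eta>0$ such that any two points of $W$ within distance $\eta$ form a two-term link. Any two points of a connected set are joined by a finite chain in that set with steps at most $\eta$. So it suffices to show that $W$ is connected.

   Move up a vertical segment from the floor of $S_j$ to its ceiling. The distance to the region below the floor is nondecreasing, and the distance to the region above the ceiling is nonincreasing. The segment meets $W$ where both distances exceed $r$, which is an interval. The interval is nonempty, because at some point the two distances are equal, and there each is at least $w/2>r$.

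   The set $W$ is open in the strip. If it split into two nonempty open sets, each of these intervals would lie in one of them. Their projections would then split the cube $I$ into two nonempty open sets, which is impossible. ∎

The idea in step 1, that a link cannot skip the middle of a layer, is taken from [2]. The only probabilistic input is the following standard estimate. It is a version of Theorem 1 of [1], and we prove it in full.

**Proposition 1.** (Accuracy of the density estimate). *Let $((\log m)^{3/2}/m)^{1/d}\le h\le h_m$ and $m\ge m_0$. With probability greater than $1-1/(2m)$, we have $|\hat p_h-\mathbb E\hat p_h|\le\epsilon_m/2$ everywhere, and $|\hat p_h(x)-p(x)|\le\epsilon_m$ at every $x$ farther than $2\sqrt d\,h$ from all the graphs.*

*Proof.* Bernstein's inequality says that an average of $m$ independent centered variables, bounded by $M$ and with variance at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp(-mt^2/(2\sigma^2+2Mt/3))$. On each cell, $\hat p_h-\mathbb E\hat p_h$ is such an average, with $M,\sigma^2=O(h^{-d})$. At most $m$ cells have positive probability. Thus, for a constant $c'>0$, the first claim fails with probability at most
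$$2m\exp(-c'mh^d\epsilon_m^2)\le2m\exp\big(-c'(\log m)^{11/10}\big)<1/(2m).$$
If $x$ is as in the second claim, its cell lies in one layer. By (1),
$$|\mathbb E\hat p_h(x)-p(x)|=\Big|\int G(t)\,\big(p(q+ht)-p(x)\big)\,dt\Big|=O(h^\beta)\le\epsilon_m/2.\qquad∎$$

This completes the proof of Theorem 1, which uses none of the remaining items.

**4) Estimation without association** – Convention (c) refers to the unknown set $\mathcal B$. The following rule uses only the unlabeled data, and it works with the vertical margin exactly as defined in [2]. It detects edges by comparing estimates on the two sides of a point, a classical device [5, 6]. It then takes connected components, as Rigollet [7] does for level sets.

Let $\tilde p=\hat p_{h'}$, where $h'$ is $((\log m)^{3/2}/m)^{1/d}$, rounded up so that $1/(2h')$ is an integer. With $e=(0,\dots,0,r/2)$, define
$$F=\{x\in\mathcal X:\ |\tilde p(x+e)-\tilde p(x-e)|\le3\epsilon_m\}.$$
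This set is a finite union of boxes.

**Theorem 2.** *Let $|\gamma|>4\sqrt d\,h_m$ and $m\ge m_0$. With probability greater than $1-1/m$, the set $F$ contains $\operatorname{supp}(p)\setminus\mathcal B$, and two points of $\operatorname{supp}(p)\setminus\mathcal B$ lie in the same layer if and only if they lie in the same connected component of $F$.*

*Proof.* A point at vertical distance at least $r/2$ from every graph is at Euclidean distance at least $r/(2\sqrt{1+L^2})$ from every graph. Since $h'=o(r)$, Proposition 1 gives $|\tilde p-p|\le\epsilon_m$ at all such points.

1. *Same component ⇒ same layer:* If $x$ lies on a graph, then $x+e$ and $x-e$ are such points and lie in consecutive layers. By (2), their estimates differ by at least $p_{\min}-Hr^\beta-2\epsilon_m>3\epsilon_m$. Thus $F$ meets no graph.

2. *Same layer ⇒ same component:* For $0<j<2K$, the band $\{f_j(u)+r<v<f_{j+1}(u)-r\}$ contains $S_j\setminus\mathcal B$. It is homeomorphic to $I\times(0,1)$ because $|\gamma|>2r$, so it is connected. For $x$ in the band, (1) shows that the estimates at $x\pm e$ differ by at most $Hr^\beta+2\epsilon_m\le3\epsilon_m$. Thus the band lies in $F$. ∎

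**5) Need for the conventions** – None of (a)–(d) can simply be dropped from Theorem 1. In the examples, $d=2$, $G\equiv1/4$, and the components are uniform. Except in (d), we take $m=n^3$ and let $n\to\infty$.

*(a) Vertical width is not enough.* Take the single component
$$C_1=\big\{(u,v):|v-\varphi(u)|\le2r+\tfrac14\operatorname{dist}(u,[0.4,0.6])\big\},\tag{4}$$
where $\varphi$ rises linearly from $0.3$ to $0.7$ on $[0.4,0.6]$ and is constant on either side. Then $|\gamma|=4r$. However, every point of $C_1$ over $[0.45,0.55]$ is within $2r/\sqrt5<r$ of a graph, and so lies in $\mathcal B$. No link spans this stretch, so the two ends of $C_1$ are not connected.

*(b) Disconnected decision sets are not identifiable.* Mix the bands $0\le v\le2/3$ and $1/3\le v\le1$ with equal weights. Alternatively, mix $0\le v\le1$ and $1/3\le v\le2/3$ with weights $3/4$ and $1/4$. The marginal densities agree. The outer thirds are different decision sets in the first model and form one decision set in the second.

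*(c) Unrestricted association merges layers.* Mix the bands $0\le v\le3/4$ and $v_0+2hu\le v\le1$ with equal weights, where $v_0$ is a grid level nearest to $1/2$. The tilted boundary runs diagonally through one row of cells. Along this row, $\mathbb E\hat p$ passes in steps of size $O(h)$ from the density above the boundary to the density below it. On the event of Proposition 1, the corresponding steps of $\hat p$ are at most $\epsilon_m+O(h)<\delta_n$. Two-term links therefore join the two layers.

Associating only through labeled points also fails. Take (4) with $\varphi\equiv1/2$, so that $w=4r$. The neck over $[0.4,0.6]$ has mass $O(r)=o(1/n)$. With probability tending to one it contains no labeled point, and the two ends are not connected. This example also contradicts Proposition 1 of [2].

*(d) The sample sizes must be related.* Let $p$ be uniform on $\mathcal X$, fix a large $m$, and let $n\to\infty$. Eventually $\delta_n<1/(4mh^2)$, so links join only cells with equal counts. Two given cells outside $\mathcal B$ have different counts with probability at least $1/2$.

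**6) Links between nearby points** – The argument in [2] passes through the claim that nearby points of one layer are joined by a single link. Theorem 1 avoids this claim, but it can be recovered as follows. It shows that association through labeled points suffices whenever the labeled points of each $S_j\setminus\mathcal B$ can be chained with steps at most $2\sqrt d\,g_n$.

**Proposition 2.** (Single links). *Under the hypotheses of Theorem 1, with probability greater than $1-1/m$, any $x,y\in\operatorname{supp}(p)\setminus\mathcal B$ in the same layer with $\|x-y\|\le2\sqrt d\,g_n$ are joined by a link.*

*Proof.* Split each cell into subcells of side $h$. Every subcell inside the support contains an unlabeled point, except with probability at most $h^{-d}e^{-p_{\min}mh^d}<1/(2m)$. Assume this event and that of Proposition 1.

Extend each $f_j$ to $\mathbb R^{d-1}$ by composing it with the nearest-point projection onto $I$. This changes neither $L$ nor the distance from a point of the strip to a graph. Then $W=S_j\setminus\mathcal B$ is the region over $I$ strictly between the $L$-Lipschitz functions
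$$\max_{\|t\|\le r}\Big(f_j(u+t)+\sqrt{r^2-\|t\|^2}\Big)\quad\text{and}\quad\min_{\|t\|\le r}\Big(f_{j+1}(u+t)-\sqrt{r^2-\|t\|^2}\Big).$$
By step 2 of Theorem 1, the first is everywhere below the second. Some convex combination of the two has its graph through $x$. Follow that graph to the vertical line through $y$, and then move vertically to $y$. This path lies in $W$ and has length $O(g_n)$.

Mark points $x=y_1,\dots,y_N=y$ on the path with steps less than $h$, and choose $z_i\in\mathcal U$ in the subcell of $y_i$. Successive subcells coincide or touch, so the sequence $x,z_1,\dots,z_N,y$ has steps at most $r$. It stays within $O(g_n)+r=O(g_n)$ of $x$. Since $\hat p(z_i)=\hat p(y_i)$, the estimates along it differ by at most $2\epsilon_m+O(g_n^\beta)\le\delta_n$. ∎

Finally, consider the effect on the performance bound. Suppose that the loss is bounded, and that a clairvoyant learner attains expected excess risk at most $\epsilon_2(n)$ by applying a fixed supervised rule to the labeled points in the layer of the test point. Under the hypotheses of Theorem 2, replace the layers by the components of $F$. The prediction changes only if the event of Theorem 2 fails, or if the test point or a labeled point falls in $\mathcal B$. Since $\mathcal B$ has mass $O(Kh_m)$, the expected excess risk is at most $\epsilon_2(n)+O(1/m+nh_m)$ for bounded $K$. For such learners this is the bound in Corollary 1 of [1], without the extra term introduced in [2].
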